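# Equilibrium Layers with Certified Sensitivity: Nearly Exponential Lower Bounds for Approximating Small ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decision-focused learning predicts actions by the equilibrium of a fitted game. Strong monotonicity makes the equilibrium unique and certifies a Lipschitz constant for the predictor, which we call its gain. How much expressive power does a small gain cost? We study strongly monotone variational inequalities with a fixed polyhedral feasible set, a context that enters linearly, and an optional input convex neural cost. We construct a 1-Lipschitz function on $[-1,1]^q$ that a polynomial-size ReLU network computes exactly. Any such layer of bounded gain that approximates it within a small constant times $\sqrt q$ needs $\exp(\Omega(q/\log^7q))$ constraints and neurons. Size $\exp(O(q))$ and gain 3 suffice for every 1-Lipschitz function, so the exponent is optimal up to logarithmic factors. A polynomial-size layer needs gain at least $q^{1/3-o(1)}$. The lower bounds are unconditional and allow arbitrary real parameters. They also hold for networks of any depth certified by products of spectral norms or by LipSDP. The proof shows that functions with small certificates concentrate under every distribution of sufficiently high limited independence.

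**Keywords:** decision-focused learning, game theory, variational inequalities, certified robustness, approximation, lower bounds.

## 1. INTRODUCTION

A variational inequality (VI) describes the equilibrium of a noncooperative game, and its solution function can serve as a layer in a learned model. Al-Tawaha et al. (2023) train such a layer end to end to predict players' actions. They assume strong monotonicity and bounded parameters, derive sensitivity and generalization bounds, and present the model as both expressive and robust. They also ask which functions are solution functions of VIs. Monotonicity is imposed for similar reasons in equilibrium networks (Winston and Kolter, 2020; Revay et al., 2020) and in learned games (Bemporad and Tatarenko, 2026).

Each of the two properties is understood separately. Solution functions are universal approximators (Jin et al., 2023), and every ReLU network is an equilibrium layer of the same size (El Ghaoui et al., 2021). Strong monotonicity certifies a Lipschitz constant. However, turning a network into a layer can produce an enormous certified constant, even when the function is 1-Lipschitz. Is there always another small layer that approximates the function and certifies nearly the right constant? We show that there is not.

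Prior studies found limitations of particular norm-constrained architectures (Huster et al., 2018; Anil et al., 2019; Zhang et al., 2022). Li et al. (2022) proved by a dimension argument that some robust classifiers require exponentially large networks, but their targets have no small network at all. Degwekar et al. (2019) used codes and cryptographic assumptions to make robust classification computationally hard. In our example a robust classifier is easy to evaluate, and only the certificate is expensive.

The closest lower bounds are those of Hertrich and Loho (2024), who use extension complexity to bound the size of input convex networks. They require convexity of the represented function. Once subtraction is allowed, their matching example has a polynomial-size network (arXiv:2612.21167, 2026). Our layers allow arbitrary signs and nonconvex outputs. To our knowledge, no superpolynomial separation between such certified models and ordinary networks was known.

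The contributions are the following.

- We prove that a solution function of small size and gain is nearly constant under every distribution on the cube whose coordinates are uniform and sufficiently independent (Theorem 1).
- We construct a 1-Lipschitz, polynomial-size ReLU network such that every layer of size $N$ and gain $\Lambda\ge1$ approximating it within $c\sqrt q$ satisfies $\log(2Nq)\ge cq/(\Lambda^3\log^7q)$ (Theorem 2). This also bounds certified classification accuracy (Corollary 1).
- We show that gain 3 and size $\exp(O(q))$ always suffice at this accuracy (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for an $L^r$ norm. The letters $c,C$ denote positive absolute constants. The context set is $U=[-1,1]^q$, and $\nu_0$ is its uniform distribution. A kernel $R(u,v)$ has rank at most $r$ if it is a sum of $r$ products $\alpha(u)\beta(v)$ of Borel functions.

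## 2. PROBLEM FORMULATION

Given a context $u$, the equilibrium $y^*(u)\in Y$ is defined by

$$F(y^*(u),u)^T(z-y^*(u))\ge0\quad\text{for all }z\in Y, \tag{1}$$

where $F$ collects the players' marginal costs. The predictor is $m(u)=a^Ty^*(u)+a_0$. It may be one player's action or an aggregate such as a price.

**Assumption 1.** *The following hold for problem (1).*

(a) *$F(y,u)=My+Bu+b_0+\nabla\Psi(y)$, where $M+M^T\succeq2\mu I$ and $\mu>0$.*

(b) *$Y$ is nonempty and does not depend on $u$. It is described by $N_1$ linear inequalities, with any number of linear equations and auxiliary variables.*

(c) *$\Psi$ is an input convex network (Amos et al., 2017) with $N_2\ge0$ neurons. That is, $\Psi=\sum_iv_iz_i$, where*
$$z_i=\sigma_i(\zeta_i),\qquad \zeta_i=w_i^Ty+b_i+\sum_{j<i}W_{ij}z_j,$$
*$v_i,W_{ij}\ge0$, and each $\sigma_i$ is convex, nondecreasing and $C^1$.*

The equilibrium exists and is unique (Facchinei and Pang, 2003).

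**Definition 1.** *An equilibrium layer is a predictor satisfying Assumption 1. Its size is $N_1+N_2$, and its gain is $\|a\|\|B\|/\mu$.*

The gain is the standard bound on the Lipschitz constant of $m$. We place no restriction on the number of players, on $\|M\|$, or on the magnitude and precision of the other parameters.

We ask how large a layer of gain at most $\Lambda$ must be to approximate a 1-Lipschitz function on $U$. A constant predictor already achieves error $\sqrt q$. Error $c\sqrt q$ is therefore only a constant-factor improvement on ignoring the context.

## 3. METHODOLOGY

We first isolate the identity behind the Lipschitz bound.

**Definition 2.** *A map $f$ has an $(N,r)$-certificate of gain $\Lambda$ if, for all $u,v$ in its domain,*

$$\Lambda^2\|u-v\|^2-\|f(u)-f(v)\|^2=\|\Phi(u)-\Phi(v)\|^2+\sum_{i=1}^NR_i(u,v), \tag{2}$$

*where $\Phi$ maps into some Euclidean space and each $R_i\ge0$ has rank at most $r$.*

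We take $N,r\ge1$ and allow zero kernels. A certificate of gain $\Lambda$ yields one of any larger gain by enlarging $\Phi$.

**Lemma 1.**

(a) *An equilibrium layer of size at most $N$ and gain $\Lambda$ has a $(2N,3)$-certificate of gain $\Lambda$.*

(b) *Under composition, gains multiply, numbers of kernels add, and the rank bound is the larger of the two.*

(c) *Consider a feedforward network of any depth with $N$ activations, each a 1-Lipschitz map on its own group of at most $g$ coordinates. It has an $(N,2g+2)$-certificate whose gain is the product of the spectral norms of its weight matrices.*

(d) *Let $z(u)$ be a Borel state vector of which $u$ and $f(u)$ are affine functions, and let $\Delta$ denote differences between two contexts. Suppose that $S_1,\dots,S_N$ are quadratic forms of rank at most $g$ that are nonnegative on every $\Delta z$. Suppose also that $\Lambda^2\|\Delta u\|^2-\|\Delta f\|^2-\sum_iS_i(\Delta z)$ is a positive semidefinite form on the span of these differences. Then $f$ has an $(N,g+2)$-certificate of gain $\Lambda$.*

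Part (d), with $g=2$, includes LipSDP with one multiplier per neuron (Fazlyab et al., 2019). It also includes VIs with context-dependent constraints when their gain is certified in this way. All proofs are in the appendices.

To bound $N$, we apply a linear functional to (2). The functional behaves like the expectation under a coupling in which $u$ and $v$ are close, even when no such coupling exists. Its construction follows the pseudo-calibration idea of Barak et al. (2019). Testing nonnegative factorizations (Yannakakis, 1991) against pseudo-distributions is an established method in extension complexity (Lee et al., 2015; Kothari et al., 2017; Brown-Cohen and Raghavendra, 2020).

The new step is the following positivity statement. Let $\gamma$ be standard Gaussian measure on $\mathbb R^q$, with inner product $\langle\cdot,\cdot\rangle$. Let

$$T_s\varphi(x)=\mathbb E_{\xi\sim\gamma}\,\varphi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,\xi\big)$$

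be the Ornstein–Uhlenbeck semigroup. It is self-adjoint, preserves positivity, contracts every $L^r(\gamma)$, and multiplies Hermite polynomials of degree $j$ by $e^{-sj}$.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $t\ge3$ and $\ell$ be integers, let $0<p\le1$, and suppose that*
$$\ell\ge C_0\,p^{-3/2}\,t\log^7t .$$
*Let $\|P\|_2\le1$, and suppose that $\langle P,H^2\rangle\ge0$ for every real polynomial $H$ of degree at most $\ell$. Then*
$$\langle T_pP,\beta\rangle\ge-2e^{-t}\quad\text{for every Borel }\beta:\mathbb R^q\to[0,1].$$

Thus positivity on low-degree squares becomes positivity on all nonnegative bounded tests, up to a small error, after a little smoothing. The bound does not depend on the dimension, and the degree is nearly linear in the logarithm of the inverse error.

## 4. PROPERTIES OF THE SOLUTION FUNCTION OF VI

A distribution on $U$ is *$d$-wise uniform* if every $d$ coordinates are independent and uniform on $[-1,1]$. All Lipschitz functions concentrate under $\nu_0$. For certified functions, limited independence suffices. This is analogous to the theorem of Braverman (2010) for constant-depth Boolean circuits.

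**Theorem 1.** *Let $f:U\to\mathbb R$ have an $(N,r)$-certificate of gain $\Lambda$, and put $t=\lceil3r\log(2Nrq)\rceil$. For $1\le d\le q$ and every $d$-wise uniform distribution $\nu$,*

$$\Big(\mathbb E_\nu\,(f-\mathbb E_{\nu_0}f)^2\Big)^{1/2}\le C\Lambda\sqrt q\,\Big(\frac{t\log^7t}{d}\Big)^{1/3}. \tag{3}$$

By Lemma 1, the theorem applies to every equilibrium layer of size at most $N$, with $t=O(\log(2Nq))$.

## 5. BOUNDS ON APPROXIMATION ERROR

### 5.1 The target function

The target detects whether the signs of the context are close to a codeword. The code is efficiently decodable, yet any small fraction of its coordinates is uniformly distributed.

**Lemma 2.** *For every $q\ge896$ there are an integer $d>q/896$, a $d$-wise uniform distribution $\nu_1$, a number $\Gamma\ge c\sqrt q$, and a 1-Lipschitz function $h:U\to[0,\Gamma]$ such that:*

(a) *$h$ is computed exactly by a ReLU network whose size and weights are bounded by a polynomial in $q$;*

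(b) *$h$ is the equilibrium action of one player in a strongly monotone quadratic game with polynomially many players and only nonnegativity constraints;*

(c) *$\mathbb E_{\nu_1}h-\mathbb E_{\nu_0}h\ge\Gamma/2$. Moreover, $\nu_1(h\ge\Gamma/2)$ and $\nu_0(h=0)$ are both at least $1-e^{-cq}$.*

### 5.2 Lower bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $q\ge896$ and $\Lambda\ge1$. Let $h,\nu_1$ be as in Lemma 2, let $\mathcal D=(\nu_0+\nu_1)/2$, and suppose that*
$$\mathbb E_{\mathcal D}|f-h|\le c\sqrt q .$$

(a) *If $f$ has an $(N,r)$-certificate of gain $\Lambda$, then*
$$r\log(2Nrq)\ge\frac{cq}{\Lambda^3\log^7q}.$$

(b) *If $f$ is an equilibrium layer of gain at most $\Lambda$ and size at most $N$, where $N\ge1$, then*
$$N\ge\frac1{2q}\exp\Big(\frac{cq}{\Lambda^3\log^7q}\Big).$$

In particular, polynomial size forces $\Lambda=\Omega(q^{1/3}/\log^{8/3}q)$. By Lemma 2(b), this happens even when the data are generated without noise by a small strongly monotone game. The obstruction concerns approximation, so neither more data nor a different training algorithm removes it.

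For classification, draw a uniform label $\chi\in\{-1,1\}$. Then draw $u$ from $\nu_1$ if $\chi=1$ and from $\nu_0$ otherwise. A score $f$ of gain $\Lambda>0$ certifies the correct label within radius $\rho$ when $\chi f(u)\ge\Lambda\rho$.

**Corollary 1.** *The 1-Lipschitz score $h-\Gamma/4$ has margin at least $c\sqrt q$ with probability at least $1-e^{-cq}$. In contrast, if $f$ has an $(N,r)$-certificate of gain $\Lambda>0$ and $t$ is as in Theorem 1, then for all $\rho>0$,*
$$\Pr[\chi f(u)\ge\Lambda\rho]\le\frac12+\frac{Cq^{1/3}(t\log^7t)^{2/3}}{\rho^2}.$$

For fixed $r$ and polynomial $N$, certified accuracy is therefore at most $1/2+o(1)$ at radius $q^{1/6+\varepsilon}$, for every fixed $\varepsilon>0$.

### 5.3 Upper bound

**Theorem 3.** *For every 1-Lipschitz $h:U\to\mathbb R$ and every $\varepsilon>0$, there is an equilibrium layer $m$ with $\Psi=0$, gain 3 and size $\lceil4/\varepsilon\rceil^q$ such that $\sup_U|m-h|\le\varepsilon\sqrt q$.*

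This layer stores the values of $h$ on a grid. For the target of Lemma 2, Theorem 2 shows that no layer of bounded gain improves on this table by more than logarithmic factors in the exponent.

## 6. CONCLUSION AND FUTURE DIRECTIONS

We studied whether equilibrium layers retain their expressive power when their sensitivity must be certified. For layers satisfying Assumption 1, the following conclusions hold.

- Layers of small size and gain concentrate under limited independence.
- At bounded gain, approximating a small 1-Lipschitz ReLU network can require size $\exp(q^{1-o(1)})$, and size $\exp(O(q))$ suffices at gain 3.
- At polynomial size, the gain may have to exceed the target's Lipschitz constant by a factor $q^{1/3-o(1)}$.

The bounds are asymptotic, and we have not optimized the constants. We do not know whether the exponent of $\Lambda$ in Theorem 2 can be reduced from 3 to 2. The loss occurs only in Lemma 5 below. The results do not cover large semidefinite constraints, local certificates, or randomized smoothing.

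## Appendix A. PROOFS OF SECTION 3

### A.1 Proof of Lemma 1

**(a)** The point $y^*(u)$ minimizes the linear function $F(y^*(u),u)^Ty$ over $Y$. Choose a lift to the auxiliary variables, with slacks $s_i(u)\ge0$, and optimal dual multipliers $\lambda_i(u)\ge0$. The optimality conditions have a closed graph, so these choices can be made Borel (Rockafellar and Wets, 1998, Chapter 14). Linear programming duality gives

$$F(y^*(u),u)^T(y^*(v)-y^*(u))=\sum_i\lambda_i(u)s_i(v).$$

Add the same identity with $u,v$ exchanged. This shows that $-\Delta F^T\Delta y$ is a sum of $N_1$ nonnegative kernels of rank at most 2.

For the network $\Psi$, put

$$D_i(y,y')=\sigma_i(\zeta_i(y))-\sigma_i(\zeta_i(y'))-\sigma_i'(\zeta_i(y'))\big(\zeta_i(y)-\zeta_i(y')\big)\ge0 .$$

The quantities $E_i=z_i(y)-z_i(y')-\nabla z_i(y')^T(y-y')$ satisfy

$$E_i=D_i+\sigma_i'(\zeta_i(y'))\sum_{j<i}W_{ij}E_j.$$

By induction,

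$$\Psi(y)-\Psi(y')-\nabla\Psi(y')^T(y-y')=\sum_i\pi_i(y')D_i(y,y'),\qquad\pi_i\ge0 .$$

As a function of $y$, the $i$th summand lies in the span of $\sigma_i(\zeta_i)$, $\zeta_i$ and $1$. Exchanging $y,y'$ and adding shows that $\Delta(\nabla\Psi)^T\Delta y$ is a sum of $2N_2$ nonnegative kernels of rank at most 3. Hence

$$\Delta y^TM\Delta y+\Delta y^TB\Delta u+\sum_iR_i=0$$

for at most $2N$ such kernels. It follows that

$$\Lambda^2\|\Delta u\|^2-(a^T\Delta y)^2-\frac{2\|a\|^2}{\mu}\sum_iR_i
=\|a\|^2\Big[\frac{\|B\|^2\|\Delta u\|^2}{\mu^2}+\frac2\mu\Delta y^T(B\Delta u+M\Delta y)\Big]-(a^T\Delta y)^2 .$$

For arbitrary vectors $\Delta u,\Delta y$, the bracket is at least $\|B\Delta u/\mu+\Delta y\|^2+\|\Delta y\|^2$. The right side is therefore a positive semidefinite quadratic form. Its square root, applied to $(u,y^*(u))$, gives $\Phi$.

**(b)** Multiply the identity for the inner map by the squared gain of the outer map. Add the identity for the outer map, evaluated at the outputs of the inner one.

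**(c)** An affine map has a certificate with no kernels and gain equal to its spectral norm. A layer of activations has gain 1, with one kernel $\|\Delta x\|^2-\|\Delta\sigma(x)\|^2$ per group. Each has rank at most $2g+2$. Apply (b).

**(d)** The kernel $S_i(z(u)-z(v))$ has rank at most $g+2$. The remaining positive semidefinite form gives $\Phi$. □

### A.2 Three auxiliary lemmas

Call a positive function on $\mathbb R^q$ *$L$-regular* if its logarithm is bounded and $L$-Lipschitz.

**Lemma 3.** *If $W$ is $L$-regular and $Z$ is Borel with $1\le Z\le e^a$, then $T_s(WZ)$ is $(L+\sqrt{a/s})$-regular.*

*Proof.* Fix $x$ and a unit vector $\omega$, and put $\sigma=\sqrt{1-e^{-2s}}$. Let $\pi$ and $\pi'$ be the laws of $\xi\sim\gamma$ reweighted by $W(e^{-s}x+\sigma\xi)$ and $(WZ)(e^{-s}x+\sigma\xi)$, respectively. Differentiating the Gaussian density gives

$$\omega^T\nabla\log T_s(WZ)(x)=\frac{e^{-s}}{\sigma}\,\mathbb E_{\pi'}[\omega^T\xi].$$

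For $\theta>0$, shifting $\xi$ by $\theta\omega$ gives $\mathbb E_\pi e^{\theta\omega^T\xi}\le e^{\theta^2/2+L\sigma\theta}$. Since $d\pi'/d\pi\le e^a$, Jensen's inequality yields

$$\mathbb E_{\pi'}[\omega^T\xi]\le\inf_{\theta>0}\Big(\frac a\theta+\frac\theta2+L\sigma\Big)=\sqrt{2a}+L\sigma.$$

Finally, $e^{-s}/\sigma\le1/\sqrt{2s}$. Boundedness of the logarithm is immediate. □

The next lemma gives a filter that contains a high power of $T_s$ and is nevertheless accurate under a regular weight.

**Lemma 4.** *Let $t\ge3$ be an integer, $k=\lceil\log_2t\rceil$, and $Q(x)=(1-(1-x)^k)^t$. Let $W$ and $g$ be $L$-regular, with $0<L\sqrt s\le1/(60k)$. Then*
$$\big\langle W,(\sqrt g-Q(T_s)\sqrt g)^2\big\rangle^{1/2}\le320\,kL\sqrt s\,\langle W,g\rangle^{1/2}.$$

*Proof.* Put $\psi=\frac12\log W$ and $A(z)=e^{z\psi}T_se^{-z\psi}$, an entire family of operators on complex $L^2(\gamma)$. We use the exponential weight estimate of Davies (1992). For real $x$, real $\varphi$ and $v=T_\tau\varphi$,

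$$\frac d{d\tau}\int e^{2x\psi}v^2d\gamma=-2\int e^{2x\psi}\big(\|\nabla v\|^2+2xv\nabla\psi^T\nabla v\big)d\gamma\le\frac{x^2L^2}2\int e^{2x\psi}v^2d\gamma .$$

The imaginary part of $z$ acts by unitary conjugation. Thus $\|A(z)\|\le\exp(|z|^2L^2s/4)$. On $|z|\le1/(L\sqrt s)$ we obtain $\|A(z)-A(0)\|\le3$. By the Schwarz lemma, $A=A(1)$ satisfies

$$\|A-T_s\|\le3L\sqrt s. \tag{A.1}$$

The function $\phi=\sqrt{Wg}$ is $L$-regular. The Hermite expansion gives $\|\phi-T_s\phi\|_2^2\le s\|\nabla\phi\|_2^2\le sL^2\|\phi\|_2^2$. Hence

$$\|(I-A)\phi\|_2\le4L\sqrt s\,\|\phi\|_2. \tag{A.2}$$

Write $1-Q(\zeta)=(1-\zeta)J(\zeta)$, with $J$ a polynomial, and put $\varrho=1/(10k)$. On the disk $|1-\zeta|\le1/2$ we have $|Q|\le(1+2^{-k})^t\le e$.

Suppose instead that $|1-\zeta|\ge1/2$ and $\operatorname{dist}(\zeta,[0,1])\le\varrho$. Then $(1-\zeta)^k$ has modulus at most $e^{0.1}$ and argument at most $0.3$ in absolute value. So $|1-(1-\zeta)^k|\le1$ and $|Q|\le1$. Using the maximum principle in the disk, we conclude that $|J|\le2(1+e)<8$ throughout the $\varrho$-neighborhood of $[0,1]$.

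The operator $T_s$ is self-adjoint with spectrum in $[0,1]$, and (A.1) is at most $\varrho/2$. Therefore $\|(\zeta-A)^{-1}\|\le20k$ on and outside the boundary of this neighborhood. The boundary has length less than 3, so Cauchy's formula gives $\|J(A)\|\le80k$. Since

$$\sqrt W\,(\sqrt g-Q(T_s)\sqrt g)=J(A)(I-A)\phi,$$

the claim follows from (A.2). □

The last lemma follows the method of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020). It uses the following special case of the theorem of Liskevich and Perelmuter (1995): $T_z$ is a contraction on complex $L^4(\gamma)$ whenever $|\arg z|\le\pi/3$.

**Lemma 5.** *For real $\varphi\in L^4(\gamma)$ and $0<\delta\le3$, there is a real polynomial $H$ of degree at most $\ell$ with*
$$\|T_\delta\varphi-H\|_4\le e^{-\ell\delta^{3/2}/15}\|\varphi\|_4.$$

*Proof.* By density and scaling, it suffices to bound the distance from $T_\delta\varphi$ to these polynomials when $\varphi$ is a polynomial with $\|\varphi\|_4=1$. Let $\|G\|_{4/3}\le1$, with $G$ annihilating all polynomials of degree at most $\ell$. Then

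$$J(z)=\langle T_z\varphi,G\rangle=\sum_{j>\ell}c_je^{-jz}$$

is a finite sum bounded by 1 on $|\arg z|\le\pi/3$. It has period $2\pi i$, and $2\sqrt3>\pi$, so it is bounded by 1 on the line $\operatorname{Re}z=2$. The maximum principle in the variable $e^{-z}$ gives $|J|\le e^{-\ell}$ on $\operatorname{Re}z=3$.

Consider the triangle $|\arg z|\le\pi/3$, $\operatorname{Re}z\le3$. On its slanted sides $\operatorname{Re}z^{3/2}=0$. On its vertical side $|z|^{3/2}\le6^{3/2}<15$. Thus $|J(z)e^{\ell z^{3/2}/15}|\le1$ on the boundary, and hence at $z=\delta$. The Hahn–Banach theorem completes the proof. □

### A.3 Proof of Proposition 1

Write $P_\tau=T_\tau P$. If $\deg H\le\ell$, then $T_\tau(H^2)$ is an average of squares of polynomials of degree at most $\ell$. Therefore

$$\langle P_\tau,H^2\rangle\ge0\quad\text{for all }\tau\ge0. \tag{A.3}$$

Suppose that $\langle P_p,\beta\rangle<-2e^{-t}$. We construct a polynomial that violates (A.3).

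**Step 1: choice of a time.** Put $w_\tau=T_{p-\tau}(\beta+e^{-t})$ for $0\le\tau\le p$. The quantity $\langle P_\tau,w_\tau\rangle$ does not depend on $\tau$ and is at most $-e^{-t}$. Hence the continuous function $V(\tau)=\langle|P_\tau|,w_\tau\rangle$ takes values in $[e^{-t},2]$.

Put $\lambda=8t/p$. Let $\tau_*$ maximize $e^{\lambda\tau}V(\tau)$ on $[0,p/2]$, and put $V_*=V(\tau_*)$. Comparison with $\tau=p/2$ gives $\lambda\tau_*\ge3t-\log2\ge2t$.

Let $k=\lceil\log_2t\rceil$ and $\tau_j=\tau_*-2^j/\lambda$ for $0\le j\le k$. These times are nonnegative, and

$$V(\tau_j)\le e^{2^j}V_*. \tag{A.4}$$

**Step 2: a regular test with negative value.** By Lemma 3 with a constant weight, $w_{\tau_*}$ is $\sqrt\lambda$-regular. Define

$$g=T_{1/\lambda}\big(w_{\tau_*}(1+\mathbf 1\{P_{\tau_*}<0\})\big).$$

By Lemma 3, $g$ is $2\sqrt\lambda$-regular. Also $g\le2w_{\tau_0}\le4$. Since $\langle P_{\tau_*},w_{\tau_*}\rangle<0$, the negative part of $P_{\tau_*}$ contributes at least half of $V_*$. Consequently

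$$\langle P_{\tau_0},g\rangle\le-V_*/2. \tag{A.5}$$

**Step 3: a regular majorant.** Put $K=2^{kt+1}$ and $\Theta=8K^2e^t$. Split $P=P'+P''$, where $P'=P\,\mathbf 1\{|P|\le\Theta\}$. Then $\|P''\|_1\le1/\Theta$. The functions $X_j=|T_{\tau_j}P'|$ satisfy

$$X_j\le\Theta,\qquad X_j\le T_{2^j/\lambda}X_{j+1},\qquad\langle X_j,w_{\tau_j}\rangle\le V(\tau_j)+2/\Theta\le2e^{2^j}V_* .$$

Set $W_k=\Theta$, and write $M_j=\langle W_j,w_{\tau_j}\rangle$. For $j=k-1,\dots,0$ define

$$W_j=T_{2^j/\lambda}\Big(X_{j+1}+\frac{V_*}{M_{j+1}}W_{j+1}\Big).$$

By induction $W_j\ge X_j$. We have $M_k\le2\Theta$. Since $T_{2^j/\lambda}w_{\tau_j}=w_{\tau_{j+1}}$,

$$M_j=\langle X_{j+1},w_{\tau_{j+1}}\rangle+V_*\le3e^{2^{j+1}}V_*\qquad(j<k).$$

The function being smoothed in the definition of $W_j$ is a constant multiple of $W_{j+1}$ times a factor in $[1,1+M_{j+1}/V_*]$. By Lemma 3, the regularity constant increases at step $j$ by at most

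$$\sqrt{\lambda\,2^{-j}\log(1+M_{j+1}/V_*)}.$$

For $j\le k-2$ this is at most $\sqrt{6\lambda}$. For $j=k-1$ it is at most $C\sqrt{k\lambda}$, because $\log(1+2\Theta e^t)\le Ckt$ and $2^{k-1}\ge t/2$.

Thus $W=W_0$ and $g$ are both $L$-regular with $L=Ck\sqrt\lambda$. Moreover,

$$W\ge|T_{\tau_0}P'|,\qquad\langle W,g\rangle\le2M_0\le45V_*. \tag{A.6}$$

**Step 4: a smooth square with negative value.** Choose $s$ so that $320kL\sqrt s=10^{-3}$, and put $f=Q(T_s)\sqrt g$. Lemma 4, the Cauchy–Schwarz inequality and (A.6) give

$$\langle W,|f^2-g|\rangle\le3\cdot10^{-3}\langle W,g\rangle\le V_*/7.$$

The polynomial $Q(x)$ is divisible by $x^t$, and the absolute values of its coefficients sum to at most $2^{kt}$. Therefore

$$f=T_\delta\varphi,\qquad|\varphi|\le K,\qquad\delta=ts=cp/k^4\le3.$$

Both $f^2$ and $g$ lie in $[0,K^2]$. So $|\langle T_{\tau_0}P'',f^2-g\rangle|\le K^2/\Theta\le V_*/8$. Together with (A.5) and (A.6), this gives

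$$\langle P_{\tau_0},f^2\rangle\le-\frac{V_*}2+\frac{V_*}7+\frac{V_*}8\le-\frac{e^{-t}}5.$$

**Step 5: a polynomial square.** Lemma 5 gives $H$ of degree at most $\ell$ with

$$\|H^2-f^2\|_2\le\|H-f\|_4\|H+f\|_4\le3K^2e^{-\ell\delta^{3/2}/15}.$$

We have $\log(15K^2e^t)\le Ckt$ and $\delta^{3/2}=cp^{3/2}/k^6$. For a sufficiently large $C_0$, the displayed bound is therefore less than $e^{-t}/5$. Since $\|P_{\tau_0}\|_2\le1$, we obtain $\langle P_{\tau_0},H^2\rangle<0$. This contradicts (A.3). □

## Appendix B. PROOFS OF SECTION 4

### B.1 Proof of Theorem 1

We may assume $\Lambda>0$. By (2), $f$ and $\Phi$ are $\Lambda$-Lipschitz, and $0\le R_i\le4q\Lambda^2$. In particular $|f-\mathbb E_{\nu_0}f|\le2\Lambda\sqrt q$, which proves (3) when $d<4$.

Otherwise put $\ell=\lfloor d/4\rfloor$ and $p=(C_0t\log^7t/\ell)^{2/3}$. The same trivial bound handles $p>1$, so assume $p\le1$. Note that $p\ge1/\ell$, and hence $pq\ge4$.

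**The functional.** The 1-Lipschitz map $\kappa(x)=\operatorname{erf}(x/\sqrt2)$ sends a standard Gaussian variable to a uniform one on $(-1,1)$. Use the coordinates $u_i=\kappa(x_i)$. Then $\nu_0$ becomes $\gamma$, and under $\nu$ any $d$ coordinates are independent standard Gaussians.

Let $e_S$ be the orthonormal Hermite polynomials. Those of degree at most $2\ell$ remain orthonormal under $\nu$, because a product of two involves at most $4\ell\le d$ coordinates. For bounded Borel $\alpha,\beta$ define

$$P_\alpha=\sum_{\deg e_S\le2\ell}\mathbb E_\nu[\alpha e_S]\,e_S,\qquad\mathcal E[\alpha(u)\beta(v)]=\langle T_pP_\alpha,\beta\rangle .$$

This is bilinear, so it extends to a linear functional on finite sums of such products. It has three properties.

1. $\mathcal E[\alpha(u)]=\mathbb E_\nu\alpha$ and $\mathcal E[\beta(v)]=\mathbb E_{\nu_0}\beta$. The second identity uses $P_1=1$.
2. $|\mathcal E[\alpha(u)\beta(v)]|\le\|\alpha\|_{L^2(\nu)}\|\beta\|_{L^2(\nu_0)}$, by Bessel's inequality.
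3. If $0\le\alpha,\beta\le1$, then $\mathcal E[\alpha(u)\beta(v)]\ge-2e^{-t}$.

For the third property, $\|P_\alpha\|_2\le1$ and $\langle P_\alpha,H^2\rangle=\mathbb E_\nu[\alpha H^2]\ge0$ whenever $\deg H\le\ell$. Thus Proposition 1 applies.

**The distance term.** Let $\hat\kappa_j$ be the Hermite coefficients of $\kappa$. Since $2\ell+1\le d$, the polynomial $P_{u_i}$ is the Hermite truncation of $\kappa(x_i)$ at degree $2\ell$. Using $1-e^{-pj}\le pj$, and $1\le pj$ for $j>2\ell$, we get

$$\mathcal E(u_i-v_i)^2\le2p\sum_jj\hat\kappa_j^2=2p\|\kappa'\|_2^2\le2p. \tag{B.1}$$

**The square terms.** Properties 1 and 2 give $\mathcal E\|\Phi(u)-\Phi(v)\|^2\ge0$. Let $D=\mathbb E_\nu f-\mathbb E_{\nu_0}f$. Let $s_1$ and $s_0$ be the standard deviations of $f$ under $\nu$ and $\nu_0$. Centering $f$ separately in the two arguments gives

$$\mathcal E(f(u)-f(v))^2\ge D^2+(s_1-s_0)^2. \tag{B.2}$$

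**The nonnegative kernels.** Let $0\le R\le1$ have rank at most $r$. Among its rows $R(u,\cdot)$, choose a basis of the row space whose absolute determinant is at least half the supremum. Cramer's rule gives a Borel factorization

$$R(u,v)=\sum_{j=1}^r\alpha_j(u)\beta_j(v),\qquad|\alpha_j|\le2,\quad0\le\beta_j\le1,$$

where zero terms are added if necessary.

Put $\theta=1/(Nrq)$. Partition $U$ once according to the cube of side $\theta$ containing $(\alpha_j(u))_j$, and once according to the cube containing $(\beta_j(v))_j$. Choose a representative in every nonempty cell. Let $\bar R(u,v)$ be the value of $R$ at the representatives of $u$ and $v$.

The difference $R-\bar R$ is a sum of $r$ products with factors bounded by $\theta$ and $1$, and $r$ products with factors bounded by $2$ and $\theta$. Property 2 gives $|\mathcal E(R-\bar R)|\le3r\theta$.

The kernel $\bar R$ is a combination of at most $(2/\theta)^{2r}$ products of indicators, with coefficients in $[0,1]$. Property 3 and the choice of $t$ give

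$$\mathcal E\bar R\ge-2e^{-t}(2/\theta)^{2r}\ge-\theta.$$

Hence $\mathcal ER\ge-4/(Nq)$. Applying this to $R_i/(4q\Lambda^2)$ yields

$$\sum_i\mathcal ER_i\ge-16\Lambda^2. \tag{B.3}$$

**Conclusion.** Apply $\mathcal E$ to (2) and use (B.1)–(B.3):

$$D^2+(s_1-s_0)^2\le\Lambda^2(2pq+16)\le6pq\Lambda^2.$$

The Gaussian Poincaré inequality gives $s_0\le\Lambda$. Therefore $\sqrt{D^2+s_1^2}\le3\Lambda\sqrt{pq}$, which is (3). □

## Appendix C. PROOFS OF SECTION 5

### C.1 Proof of Lemma 2

**The code.** Let $d=16^j$, $j\ge1$, be the largest power of 16 with $n=56d\le q$. Then $d>q/896$. We use a standard algebraic-geometry code with linear-algebraic decoding (compare Skorobogatov and Vlăduţ, 1990), and verify its parameters.

Garcia and Stichtenoth (1996) construct a function field over $\mathbb F_{256}$ with genus at most $d$ and at least $15d$ rational places. Fix distinct rational places $O,O_1,\dots,O_{7d}$. Let $\mathcal L_a$ be the space of functions whose only pole is at $O$ and has order at most $a$. A nonzero member of $\mathcal L_a$ has at most $a$ zeros.

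Evaluate $\mathcal L_{3d}$ at the $O_i$ and write each symbol as eight signs. This gives a code $\mathcal C\subset\{-1,1\}^n$ with three properties.

*Independence.* By Riemann–Roch, evaluation at any $d$ of the places is surjective, because $2d$ exceeds twice the genus minus two. Hence any $d$ signs of a uniform codeword are independent and uniform.

*Sparsity.* The fraction of words within Hamming distance $d$ of $\mathcal C$ is at most
$$256^{3d+1}\cdot2^{7d}\cdot256^d/256^{7d}=2^{8-17d}.$$

*Decoding.* Suppose that $(w_i)$ differs from the evaluations of $\phi\in\mathcal L_{3d}$ in at most $d$ places. Find a nonzero pair $(\sigma,\pi)\in\mathcal L_{2d}\times\mathcal L_{5d}$ with $\sigma(O_i)w_i=\pi(O_i)$ for all $i$. Such a pair exists: since $\dim\mathcal L_{2d}\ge d+1$, some nonzero $\sigma$ vanishes at the errors, and we may take $\pi=\sigma\phi$.

For any such pair, $\pi-\sigma\phi\in\mathcal L_{5d}$ has at least $6d$ zeros. Hence $\pi=\sigma\phi$ and $\sigma\ne0$. The at least $5d$ places where $\sigma$ does not vanish are then error-free, and they determine $\phi$.

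With bases built in, these steps are linear algebra over $\mathbb F_{256}$. So a Boolean circuit $\mathrm{Dec}$ of polynomial size corrects $d$ sign errors. We arrange that it outputs a codeword on every input.

**The function.** Put $\eta=1/336$ and $\psi(z)=\min\{1,\max\{0,2-z/\eta\}\}$. Thus $\psi=1$ on $(-\infty,\eta]$ and $\psi=0$ on $[2\eta,\infty)$. Define

$$h(u)=\frac\eta{\sqrt n}\max\Big\{0,\ \max_{s\in\mathcal C}\Big(d-\sum_{i=1}^n\psi(s_iu_i)\Big)\Big\},\qquad\Gamma=\frac{\eta d}{\sqrt n}.$$

Each sum is $(\sqrt n/\eta)$-Lipschitz, so $h$ is 1-Lipschitz. Also $0\le h\le\Gamma$ and $\Gamma\ge c\sqrt q$.

To sample $\nu_1$, draw a uniform $s\in\mathcal C$ and put $u_i=s_iv_i$ for $i\le n$, where the $v_i$ are independent and uniform on $[0,1]$. Draw the other coordinates independently and uniformly on $[-1,1]$. This distribution is $d$-wise uniform.

**Part (a).** Put $\epsilon=\eta/(n+1)$. For $j=0,\dots,n$ compute the soft bits

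$$x^j_i=\min\{1,\max\{0,u_i/\epsilon-j\}\}.$$

Each coordinate is fractional for at most one $j$, so some $x^j$ is Boolean. Identify bit 1 with sign $+1$.

Extend $\mathrm{Dec}$ to $[0,1]^n$ by replacing its gates with $\min$, $\max$ and $1-x$. The extension is 1-Lipschitz in the maximum norm. For $o\in[0,1]^n$ put

$$S(o,u)=d-\sum_i\big[(\psi(u_i)+o_i-1)_++(\psi(-u_i)-o_i)_+\big].$$

This equals $d-\sum_i\psi(s_iu_i)$ when $o$ encodes $s$. It is $2n$-Lipschitz in $o$ in the maximum norm. We claim that

$$\frac{\sqrt n}\eta h(u)=\max\Big\{0,\ \max_j\Big[S(\mathrm{Dec}(x^j),u)-2n\max_i\min\{x_i^j,1-x_i^j\}\Big]\Big\}.$$

Each bracket is at most the score of the codeword obtained by rounding $x^j$ and decoding. So the right side is at most the left side.

Conversely, suppose that $h(u)>0$, and let $s$ be a maximizer. A Boolean $x^j$ can disagree with $s$ only where $s_iu_i\le\eta$. There are fewer than $d$ such positions, so $\mathrm{Dec}(x^j)=s$ and equality holds.

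The right side is a ReLU network of polynomial size with polynomially bounded weights.

**Part (b).** We use the rescaling of El Ghaoui et al. (2021). Write the network as $y=(Wy+Bu+b_0)_+$, where $W$ is strictly lower triangular and the last coordinate $y_D$ equals $h$. Multiplying $y_i$ by $\theta^{i-D}$ leaves $y_D$ unchanged and multiplies $W_{ij}$ by $\theta^{i-j}$. For small $\theta>0$ we obtain $\|W\|\le1/2$.

Let player $i$ minimize $\frac12y_i^2-y_i(Wy+Bu+b_0)_i$ over $y_i\ge0$. The game is $\frac12$-strongly monotone, and its equilibrium is the vector of neuron values.

**Part (c).** Under $\nu_1$, the sum $\sum_i\psi(s_iu_i)$ for the sampled codeword consists of $n$ independent variables in $[0,1]$. Its mean is $3n\eta/2=d/4$. Thus $\mathbb E_{\nu_1}h\ge3\Gamma/4$, and Hoeffding's inequality gives $\nu_1(h<\Gamma/2)\le e^{-d/448}$.

If $h(u)>0$, then the signs of $u_1,\dots,u_n$ are within distance $d$ of a codeword. Hence $\nu_0(h>0)\le2^{8-17d}$ and $\mathbb E_{\nu_0}h\le\Gamma/4$. □

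### C.2 Proof of Theorem 2

Choose $c$ so that the assumed error is at most $\Gamma/8$. Lemma 2(c) gives

$$\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f\ge\Gamma/2-2\,\mathbb E_{\mathcal D}|f-h|\ge\Gamma/4.$$

Theorem 1, with $d>q/896$, now implies $t\log^7t\ge cq/\Lambda^3$. If $t\le q$, then $t\ge cq/(\Lambda^3\log^7q)$. If $t>q$, the same inequality holds because $\Lambda\ge1$. This proves (a). Part (b) follows from Lemma 1(a), after decreasing $c$. □

### C.3 Proof of Corollary 1

The first statement follows from Lemma 2(c). For the second, at least one label $\chi$ satisfies $\chi\,\mathbb E_{\nu_0}f\le0$. For that label, $\chi f(u)\ge\Lambda\rho$ implies $|f(u)-\mathbb E_{\nu_0}f|\ge\Lambda\rho$. Both class distributions are $d$-wise uniform, so Theorem 1 and Chebyshev's inequality bound the conditional probability by $Cq^{1/3}(t\log^7t)^{2/3}/\rho^2$. The other label contributes at most $1/2$. □

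### C.4 Proof of Theorem 3

Divide each side of $U$ into $\lceil4/\varepsilon\rceil$ equal intervals, and let $u^1,\dots,u^N$ be the centers of the resulting cubes. For sufficiently large $A$, the function

$$z(u)=\sqrt{A^2+2\|u\|^2-h(u)^2}$$

is well defined and 1-Lipschitz on $U$. Put $y^j=(u^j,h(u^j),z(u^j))$, and let $Y$ be the convex hull of these points. With the convex weights as auxiliary variables, $Y$ is described by $N$ inequalities.

Take $F(y,u)=y-(3u,0,0)$, and let the predictor read coordinate $q+1$. The gain is 3.

Let $J=\operatorname{diag}(2I_q,-1,-1)$. Then $F(y^j,u^j)=-Jy^j$, and $(y^j)^TJy^j=-A^2$ for every $j$. Consequently

$$F(y^j,u^j)^T(y^i-y^j)=\tfrac12(y^i-y^j)^TJ(y^i-y^j)\ge0,$$

because $h$ and $z$ are both 1-Lipschitz. Thus $y^*(u^j)=y^j$ and $m(u^j)=h(u^j)$. Every context lies within $\varepsilon\sqrt q/4$ of a center, and $m-h$ is 4-Lipschitz. The error bound follows. □
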